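# Sharp limits on efficient layer-wise robustness bounds for sublinear activations and pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network can be certified against adversarial perturbations by passing a safe radius backwards through its layers. The best rescaling of the radius that is valid at every input divides it by the Lipschitz constant of the layer. We determine how well this step can be approximated efficiently, in the Euclidean norm, for a block made of an arbitrary affine map followed by a fixed non-degenerate sublinear operation $p$ on windows of fixed size. Examples are ReLU, MAX pooling and $L_s$ pooling. The threshold is exactly the Gaussian cotype 2 constant $C(p)$. Any factor above $C(p)$ is achieved with high probability by polylogarithmically many forward and backward passes, and any factor below it is NP-hard to achieve. For a ReLU layer the threshold is $\sqrt2$, so the spectral norm is already optimal in the worst case. For MAX pooling over $q\times q$ windows it is $(1+o(1))\,q/(2\sqrt{\ln q})$ as $q\to\infty$, and this asymptotic value also holds for unpadded convolutions with $q\times q$ kernels. Unless P = NP, arbitrarily accurate polynomial-time approximation is possible only when $p^2$ is a quadratic form.

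## 1 Introduction

Peck et al. [2017] obtain lower bounds on adversarial perturbations from a modular argument. If the later part of a network tolerates all perturbations of norm less than $\kappa$, an inequality for the current layer converts $\kappa$ into a safe radius for the input of that layer. The method runs in linear time. Its radii, however, lie orders of magnitude below the perturbations found by attacks, and its authors ask for estimates of the error that the layer-wise approach incurs.

Some of this error can be removed by using sharper inequalities, and more by analyzing a convolution together with the activation and pooling that follow it. In this paper we ask how far such improvements can go if the bound must remain efficiently computable.

The answer depends on the property that Peck et al. use for both ReLU and pooling: subadditivity. For every subadditive, positively homogeneous and non-degenerate operation $p$ on windows of fixed size, and for arbitrary weight matrices, we show that the best worst-case factor achievable in polynomial time is, unless P = NP,

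$$
C(p)=\sup_{y_1,\dots,y_k}\left(\frac{\sum_j p(y_j)^2}{\mathrm E\,p\big(\sum_j g_jy_j\big)^2}\right)^{1/2}, \tag{1}
$$

where the $g_j$ are independent standard Gaussians. A randomized algorithm comes arbitrarily close to this factor in nearly linear time. Allowing any further polynomial amount of time therefore does not improve the worst-case guarantee.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the matching upper and lower bounds, Section 5 evaluates them for common layers, and Section 6 concludes. The appendices contain the proofs.

## 2 Related work

### 2.1 Efficient bounds

Bounding each layer by its operator norm goes back to Szegedy et al. [2014]. Tsuzuku et al. [2018] use such bounds for certified training, Sedghi et al. [2019] compute the operator norm of circular convolutions, and Avant and Morgansen [2021] give local bounds for ReLU and MAX pooling layers. Fazlyab et al. [2019] bound Lipschitz constants by semidefinite programming. For networks with one hidden layer and a scalar output, Wang et al. [2022] show that this approach approximates the *formal* Lipschitz constant within $\sqrt{\pi/2}$. The formal constant treats every activation pattern as feasible.

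The convolution bound of Peck et al. needs a correction before it can serve as a baseline. Their Theorem 4.2 rests on the inequality $\|\mathbf W\star\mathbf R\|_F\le\|\mathbf W\|_F\|\mathbf R\|_F$. For an all-ones $2\times2$ kernel and an all-ones $3\times3$ perturbation, the two sides are 8 and 6. We therefore use the operator norm of the convolution in place of the Frobenius norm of its kernel.

### 2.2 Hardness results

Computing the Lipschitz constant of a two-layer ReLU network is NP-hard [Virmaux and Scaman, 2018], and strong inapproximability is known for deeper networks [Jordan and Dimakis, 2020, Froese et al., 2026]. These results concern compositions of layers, which the modular method never analyzes jointly. For non-negative principal component analysis, which is related to a single ReLU layer, Bandeira et al. [2020] give average-case evidence that the spectral bound is hard to improve.

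The closest results concern operator norms. Building on Guruswami et al. [2012], Briët et al. [2017] prove tight NP-hardness for the $\ell_2\to\ell_1$ norm and its non-commutative analogue. The commutative bound matches the Gaussian rounding of Nesterov [1998]. Bhattiprolu et al. [2018] treat other $\ell_p\to\ell_q$ norms. Bhattiprolu et al. [2021] connect the approximability of quadratic maximization over a convex body to its type 2 constant, without giving an exact general threshold.

We take the outline of our reduction from Guruswami et al. and Briët et al.: encode a constraint problem as a subspace, then test whether its vectors have large coordinates. Two additional difficulties arise here. The outer norm is Euclidean, so a vector may concentrate on a few constraints. Moreover, a Lipschitz constant involves both a perturbation and a base point, and the base point can select an unfavorable activation pattern. Our algorithm uses the matrix multiplicative weights method and the sketching technique of Arora and Kale [2007].

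## 3 Theoretical framework

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The robustness of a classifier $f$ at $x$ is $\Delta_{\rm adv}(x;f)=\inf\{\|r\| : f(x+r)\ne f(x)\}$. The letter $g$ denotes a standard Gaussian variable or vector.

### 3.1 Families of blocks

Throughout, the window size $m$ and the operation $p:\mathbb R^m\to\mathbb R$ are fixed and satisfy the following.

**Assumption 3.1.** *The operation is sublinear: $p(y+z)\le p(y)+p(z)$ and $p(\lambda y)=\lambda p(y)$ for $\lambda\ge0$. It is non-degenerate: $p(y)=p(-y)=0$ only for $y=0$.*

This covers ReLU and leaky ReLU, where $m=1$. It also covers MAX and $L_s$ pooling, and ReLU followed by MAX, $L_s$ or average pooling. Average pooling on its own is linear and can be absorbed into the weights.

Since $p(y)+p(-y)\ge0$, the function $\bar p(y)=\max\{p(y),p(-y)\}$ is a norm with $|p|\le\bar p$. Subadditivity gives

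$$
|p(z+y)-p(z)|\le\bar p(y). \tag{2}
$$

A *block* is a map

$$
h(x)=\big(p(W_1x+b_1),\dots,p(W_Nx+b_N)\big),\qquad W_i\in\mathbb R^{m\times d}.
$$

Let $W$ be the matrix obtained by stacking the $W_i$. In a convolutional network, $W_ix$ lists the outputs of the convolution inside the $i$th pooling window. Windows may overlap. A *pass* is one multiplication of a vector by $W$ or $W^T$.

Let $\Lambda(h)$ be the Lipschitz constant of $h$. If the layers after $h$ have robustness $\kappa$, then the input of $h$ has robustness at least $\kappa/\Lambda(h)$. No smaller divisor is valid for all inputs and all $\kappa$. We also use the *gain*

$$
\Gamma(h)=\max_{\|x\|=1}\Big(\sum_i p(W_ix)^2\Big)^{1/2}.
$$

Since $(h(tx)-h(0))/t\to(p(W_ix))_i$ as $t\to\infty$, we have $\Gamma(h)\le\Lambda(h)$. To *approximate $\Lambda$ within a factor $\gamma$* is to output a number in $[\Lambda,\gamma\Lambda]$.

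### 3.2 The cotype constant

For a positive semidefinite matrix $\Sigma$, put $\psi(\Sigma)=\mathrm E\,p(\Sigma^{1/2}g)^2$. This function is continuous. By the symmetry of $g$,

$$
\psi(\Sigma)\ge c\operatorname{tr}\Sigma,\qquad\text{where}\quad c=\min_{\|y\|=1}\tfrac12\big(p(y)^2+p(-y)^2\big)>0. \tag{3}
$$

The supremum in (1) ranges over all finite families of vectors that are not all zero. Its denominator is $\psi(\sum_j y_jy_j^T)$, so $C(p)$ is finite. Taking a single vector with $p(y)=\bar p(y)$ shows that $C(p)\ge1$. When $p$ is a norm, $C(p)$ is its Gaussian cotype 2 constant [Tomczak-Jaegermann, 1989], and we keep this name in general.

## 4 Optimal bounds on classifier robustness

### 4.1 General blocks

**Theorem 4.1.** *Fix $p$ satisfying Assumption 3.1 and $\varepsilon>0$. For every block with rational weights, a number $U$ with*

$$
\Lambda(h)\le U\le(C(p)+\varepsilon)\,\Gamma(h)
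$$

*can be computed in deterministic polynomial time. With $D=d+N$, a randomized algorithm finds such a number with probability at least $1-1/D$, using $O(\log^3D)$ passes and $O(D\log^3D)$ further arithmetic operations. The implied constants depend on $p$ and $\varepsilon$.*

The algorithm replaces $p^2$ in each window by a quadratic form that dominates it, and adapts these forms to the weights. Its guarantee cannot be improved.

**Theorem 4.2.** *Fix $p$ satisfying Assumption 3.1 and $\varepsilon>0$. There are constants $\alpha,\beta>0$ with $\alpha/\beta>C(p)-\varepsilon$, and a polynomial-time map from 3-SAT formulas to blocks with rational weights and zero biases, such that:*

- *if the formula is satisfiable, then $\Gamma(h)\ge\alpha$;*
- *otherwise $\Lambda(h)\le\beta$.*

*Hence, for $1\le\gamma<C(p)$, it is NP-hard to approximate $\Lambda$, or $\Gamma$, within a factor $\gamma$.*

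The second case bounds the true Lipschitz constant, over all activation patterns that actually occur. To control these patterns we use a random variable whose variance is spread over many scales. One copy of it is very far from Gaussian in mean square. Nevertheless, *every* normalized linear combination of independent copies is close in distribution to a centered Gaussian, so no base point can bias the pattern. The proofs are in Appendices A.1 and A.2.

### 4.2 Convolutional layers

Theorem 4.1 applies to every convolution. Theorem 4.2 uses unrestricted matrices. For $m=q^2$ these can be realized by $q\times q$ kernels acting on a zero-padded $1\times1$ image with many channels. The convolutions of Peck et al. have no padding, and weight sharing then restricts $W$. For MAX pooling with large windows, this restriction does not change the leading term.

**Theorem 4.3.** *Fix $q\ge2$ and put $m=q^2$. Consider an unpadded convolution with $q\times q$ kernels and stride 1, followed by $q\times q$ MAX pooling, with or without ReLU. The numbers of channels are part of the input. It is NP-hard to approximate $\Lambda$ within any factor*

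$$
1\le\gamma<\sqrt{\frac{m}{2\ln m+2}},
$$

*already on images of size $(2q-1)\times(2q-1)$.*

By Proposition 5.1 below, this factor is $(1-o(1))C(p)$ as $q\to\infty$.

### 4.3 Complete classifiers

The next statement describes how the error accumulates with depth. It also shows that the hardness reaches the actual robustness of a classifier.

**Corollary 4.4.** *In each problem below, a lower bound within any fixed factor above the stated threshold is computable in polynomial time. Unless P = NP, none within a fixed factor below it is.*

1. *For a chain of blocks $h_1,\dots,h_L$ with fixed operations $p_1,\dots,p_L$, followed by a classifier of known robustness $\kappa>0$, compute the modular bound $\kappa/\prod_l\Lambda(h_l)$. The threshold is $\prod_lC(p_l)$.*
2. *For a block $h$ with zero biases and the classifier $f(x)=\mathbf 1\{\|h(x)\|^2>1\}$, compute $\Delta_{\rm adv}(0;f)$. The threshold is $C(p)$.*

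The classifier in part 2 consists of a block, a squaring activation and a two-class softmax layer. The hardness in that part applies to all algorithms, modular or not.

## 5 Values for common layers

Bounding the linear map and the operation separately gives $\Lambda(h)\le\operatorname{Lip}(p)\|W\|$. The worst-case loss of this bound is exactly $\operatorname{Lip}(p)/\sqrt c$. Indeed, evaluating at a top singular vector of $W$ and at its negative gives $\Gamma^2\ge c\|W\|^2$. Equality $\Lambda^2=c\|W\|^2$ holds for $d=1$, $N=2$ and $W_1=-W_2$ equal to a minimizer in (3).

Table 1 compares this loss with the optimal one. We write $\gamma_s=(\mathrm E|g|^s)^{1/s}$.

Table 1: Worst-case approximation factors for one block. Asymptotics refer to $m\to\infty$.

| Operation | Separate bounds | Optimal factor $C(p)$ |
|---|---|---|
| ReLU | $\sqrt2$ | $\sqrt2$ |
| Leaky ReLU with slope $a\in[0,1]$ | $\sqrt{2/(1+a^2)}$ | $\sqrt{2/(1+a^2)}$ |
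| ReLU and MAX pooling | $\sqrt{2m}$ | $(1+o(1))\sqrt{m/(2\ln m)}$, and at most $\sqrt{m+1}$ |
| ReLU and $2\times2$ MAX pooling | $\sqrt8$ | between $1.6$ and $\sqrt5$ |
| $L_s$ pooling, $1\le s\le2$ | $m^{1/s-1/2}$ | at most $1/\gamma_s$, and tending to it |
| $L_s$ pooling, $2\le s<\infty$ | $m^{1/2-1/s}$ | between $m^{1/2-1/s}/\gamma_s$ and $m^{1/2-1/s}$ |

**Proposition 5.1.** *The last column of Table 1 holds. The asymptotic formula for MAX pooling also holds without ReLU.*

The order of growth for MAX pooling is that of the classical cotype constant of $\ell_\infty^m$. We prove the leading constant because it is needed to match Theorem 4.3.

The three most familiar cases behave differently. For ReLU, ignoring the activation is optimal in the worst case. For ReLU with MAX pooling, joint analysis gains a factor $(2+o(1))\sqrt{\ln m}$. For $L_1$ pooling, it reduces a loss of $\sqrt m$ to at most $\sqrt{\pi/2}$.

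**Proposition 5.2.** *We have $C(p)=1$ if and only if $p^2$ is a quadratic form.*

Thus, unless P = NP, linear operations and $L_2$ pooling after a change of coordinates are the only operations satisfying Assumption 3.1 whose blocks admit arbitrarily accurate polynomial-time bounds.

## 6 Conclusion and future work

For blocks with a fixed sublinear operation and arbitrary weights, one constant determines how far the layer inequalities of the modular method can be improved efficiently. That constant can be approached in nearly linear time.

These are worst-case results, and the bounds may be much tighter on trained networks. We have not optimized the constants in the running time or tested the algorithm experimentally. We have also not found a closed form for $C(p)$ for $2\times2$ MAX pooling. For unpadded convolutions our threshold is sharp only as the window grows, and it may be smaller than $C(p)$ at fixed kernel and window sizes. Operations that are not sublinear, such as normalization layers, remain to be studied.

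## A Proofs of the bounds

We abbreviate $C=C(p)$.

### A.1 The algorithm

Call a symmetric matrix $Q$ a *majorant* if $y^TQy\ge\bar p(y)^2$ for all $y$. By (2), any majorants $Q_1,\dots,Q_N$ give

$$
\Lambda^2\le\lambda_{\max}\Big(\sum_iW_i^TQ_iW_i\Big). \tag{4}
$$

In the other direction, let $X\succeq0$ have trace 1 and let $x\sim N(0,X)$. Then

$$
\sum_i\psi(W_iXW_i^T)=\mathrm E\sum_ip(W_ix)^2\le\Gamma^2. \tag{5}
$$

*Proof of Theorem 4.1.* Assume $W\ne0$. Estimate $\|W\|$ as described at the end of the proof, and rescale so that $1/2\le\|W\|\le1$. Then $\Gamma^2\ge c/4$.

Fix a small rational $\eta\in(0,1)$. Lemma B.1 provides a finite set $\mathcal Q$ of rational majorants with

$$
\min_{Q\in\mathcal Q}\operatorname{tr}(Q\Sigma)\le(C^2+\eta)\psi(\Sigma)\qquad\text{for all }\Sigma\succeq0.
$$

Let $B$ be an integer bounding their norms, and put $\theta=\eta/B$. Take an integer $T=O(\log D)$ with $T\ge4\ln(2d)/(c\theta\eta)$.

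**Algorithm A.1.** Set $A_0=0$. For $t=0,\dots,T-1$:

1. With $X_t=e^{A_t}/\operatorname{tr}e^{A_t}$, choose for each $i$ a matrix $Q_{i,t}\in\mathcal Q$ that minimizes $\operatorname{tr}(QW_iX_tW_i^T)$ up to a factor $1+\eta$.
2. Put $M_t=\sum_iW_i^TQ_{i,t}W_i$ and $A_{t+1}=A_t+\theta M_t$.

Return an upper estimate, accurate to a factor $1+\eta$, of $\lambda_{\max}(\bar M)^{1/2}$, where $\bar M=T^{-1}\sum_tM_t$.

*Accuracy.* An average of majorants is a majorant, so $\Lambda^2\le\lambda_{\max}(\bar M)$ by (4). By (5),

$$
\operatorname{tr}(X_tM_t)\le(1+\eta)(C^2+\eta)\Gamma^2.
$$

Since $0\preceq\theta M_t\preceq\eta I$, we have $e^{\theta M_t}\preceq I+(1+\eta)\theta M_t$. The Golden–Thompson inequality $\operatorname{tr}e^{A+M}\le\operatorname{tr}(e^Ae^M)$ for symmetric matrices now gives

$$
\operatorname{tr}e^{A_{t+1}}\le\operatorname{tr}e^{A_t}\cdot\exp\big(\theta(1+\eta)^2(C^2+\eta)\Gamma^2\big).
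$$

Iterate this inequality and use $\theta T\lambda_{\max}(\bar M)\le\ln\operatorname{tr}e^{A_T}$. This yields

$$
\lambda_{\max}(\bar M)\le(1+\eta)^2(C^2+\eta)\Gamma^2+\frac{\ln d}{\theta T}\le\big((1+\eta)^2(C^2+\eta)+\eta\big)\Gamma^2.
$$

The required accuracy follows for small enough $\eta$.

*Running time.* In step 1 it suffices to estimate each $\operatorname{tr}(QW_ie^{A_t}W_i^T)$ with relative error $\eta/3$. We have $0\preceq A_t\preceq\eta TI$. A Taylor polynomial $S$ of $e^{x/2}$ of degree $O(\log D)$ therefore satisfies

$$
(1-\eta/10)e^{A_t}\preceq S(A_t)^2\preceq e^{A_t}.
$$

The deterministic algorithm computes the rational numbers $\operatorname{tr}(QW_iS(A_t)^2W_i^T)$ exactly. Their bit lengths are polynomial because every $Q_{i,t}$ lies in a fixed finite set. It estimates the top eigenvalue of a matrix $M\succeq0$ from $\lambda_{\max}\le(\operatorname{tr}M^k)^{1/k}\le d^{1/k}\lambda_{\max}$ with $k=O(\log D)$.

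The randomized algorithm draws a fresh $d\times k$ Gaussian matrix $\Pi$ in each round, with $k=O(\log D)$, and uses the estimates $k^{-1}\|Q^{1/2}W_iS(A_t)\Pi\|_F^2$. Each is a non-negative combination of variables $\chi_k^2/k$. By Bernstein's inequality and a union bound, all of them are within relative error $\eta/10$ of their means with probability at least $1-1/(2D)$.

The matrix $A_t$ has the form $W^TEW$, where $E$ is block diagonal with $m\times m$ blocks. Multiplying a vector by it costs two passes and $O(D)$ operations. There are $O(\log D)$ rounds, each with $O(\log D)$ columns and a polynomial of degree $O(\log D)$, which gives the stated cost. The two eigenvalue estimates use the power method from a Gaussian starting vector. With $O(\log D)$ iterations, both succeed with probability at least $1-1/(2D)$. ∎

### A.2 Hardness

*Proof of Theorem 4.2.* By continuity there are rational vectors $y_1,\dots,y_k$ whose ratio in (1) exceeds $C-\varepsilon/2$. Define the sublinear function

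$$
F(v)=p\Big(\sum_jv_jy_j\Big),\qquad v\in\mathbb R^k.
$$

Let $L_F$ be its Lipschitz constant, and put $\sigma=\sum_jp(y_j)^2$ and $\psi_0=\mathrm EF(g)^2$.

Choose a small rational $\eta>0$, then a large integer $\ell$, then a small $\tau>0$. Let $\xi$ be the random variable of Lemma B.4 with parameters $\eta$ and $\ell$. Apply Lemma B.2 with parameter $\tau$ to the formula. This gives a constant $n$ and a projection $P$ on $(\mathbb R^n)^K$.

The variable $\xi$ takes finitely many rational values with dyadic probabilities. Independent copies $\xi_{a,j}$, for $a\le n$ and $j\le k$, can therefore be defined on a uniform probability space $\Omega$ of constant size. For $z\in\mathbb R^n$ put $Z(z)=(\sum_az_a\xi_{a,j})_{j\le k}$.

The block has one window for each $u\le K$ and $\omega\in\Omega$:

$$
W_{u,\omega}x=\sum_jZ_j\big((Px)_u\big)(\omega)\,y_j,\qquad\text{so that}\qquad h_{u,\omega}(x)=F\big(Z((Px)_u)(\omega)\big).
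$$

Its weights are rational and computable in polynomial time.

*Satisfiable formulas.* There is an $x=Px$ such that every $x_u$ is a standard basis vector. Then $\|x\|^2=K$ and $\|h(x)\|^2=K|\Omega|\,\mathrm EF(\xi_1,\dots,\xi_k)^2$, where the $\xi_j$ are independent copies of $\xi$. By Lemma B.4(1),

$$
\Gamma\ge\alpha:=|\Omega|^{1/2}\Big((1-4^{-\ell})^{k/2}\sqrt\sigma-L_F\sqrt k\,(\eta+1/\ell)\Big).
$$

*Unsatisfiable formulas.* The components of $h$ are convex, so the one-sided directional derivatives $h'(x;r)$ exist, and $h(x+r)-h(x)=\int_0^1h'(x+tr;r)\,dt$. It suffices to bound

$$
\|h'(x;r)\|^2=|\Omega|\sum_u\mathrm E\,F'\big(Z((Px)_u);Z((Pr)_u)\big)^2.
$$

Call $u$ *flat* if $\|(Pr)_u\|_\infty\le\tau\|(Pr)_u\|$. By Lemma B.4(2), a flat index contributes at most $(1+2\eta^2)\psi_0\|(Pr)_u\|^2$ to the sum, whatever $x$ is.

Any other index contributes at most $2kL_F^2\|(Pr)_u\|^2$, since $\mathrm E\xi^2\le2$. By Lemma B.2, these indices satisfy

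$$
\sum_{u\text{ not flat}}\|(Pr)_u\|^2\le\tau^{-2}\sum_u\|(Pr)_u\|_\infty^2\le\tau\|r\|^2.
$$

Consequently,

$$
\Lambda\le\beta:=|\Omega|^{1/2}\big((1+2\eta^2)\psi_0+2kL_F^2\tau\big)^{1/2}.
$$

With the parameters chosen in the stated order, $\alpha/\beta$ is as close as desired to $\sqrt{\sigma/\psi_0}>C-\varepsilon/2$. ∎

### A.3 Convolutional layers

We use the following two inequalities, the second of which comes from $\mathrm P(g^2>s)\le e^{-s/2}$:

$$
\max_wY_w^2\le t+\sum_w(Y_w^2-t)_+,\qquad \mathrm E(g^2-2\ln m)_+\le\frac2m. \tag{6}
$$

*Proof of Theorem 4.3.* Choose $\eta,\ell,\tau,\xi$ and $P$ as in Appendix A.2. Let $\xi_{a,v}$, for $a\le n$ and $v\in\{1,\dots,q\}^2$, be independent copies of $\xi$ on a uniform space $\Omega$.

The input $X$ has a vector $X(v)\in(\mathbb R^n)^K$ of channels at each pixel $v\in\{1,\dots,2q-1\}^2$. The output channel $(u,\omega)$ of the convolution is

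$$
Y_{u,\omega}(w)=\sum_{v\in\{1,\dots,q\}^2}\ \sum_{a\le n}\xi_{a,v}(\omega)\,\big(PX(v+w)\big)_{u,a},\qquad w\in\{0,\dots,q-1\}^2.
$$

This is an unpadded convolution with $q\times q$ kernels. Each output channel forms one pooling window.

If the formula is satisfiable, place the vector from Lemma B.2 at the pixel $(q,q)$ and zeros elsewhere. For each $u$, the $m$ values $Y_u(w)$ are then independent copies of $\xi$. Apply Lemma B.4(1) with $F=p$ and with the standard basis as the $y_j$. It shows that $\Lambda^2/|\Omega|$ is at least a number arbitrarily close to $m$.

Now suppose that the formula is unsatisfiable. Since $\bar p=\|\cdot\|_\infty$, inequality (2) gives

$$
\Lambda^2\le|\Omega|\max_{\|X\|=1}\sum_u\mathrm E\max_wY_u(w)^2.
$$

Fix $X$ with $\|X\|=1$, and let $r_u$ be the concatenation of the vectors $(PX(v))_u$ over all pixels. Then $\sum_u\|r_u\|^2\le1$. Applying Lemma B.2 at each pixel gives $\sum_u\|r_u\|_\infty^2\le\tau^3$. The indices with $\|r_u\|_\infty>\tau\|r_u\|$ therefore contribute at most $2m\tau$ in total.

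For any other index with $r_u\ne0$, the variable $Y_u(w)/\|r_u\|$ is a linear combination of independent copies of $\xi$. Its coefficient vector has Euclidean norm at most 1 and entries at most $\tau$ in absolute value. Put $\nu=1+\eta^2\ge\mathrm E\xi^2$. Keep $\xi$ fixed and let $\tau\to0$. The fourth moments of these combinations are bounded. By Lyapunov's central limit theorem, their limit laws are centered Gaussians of variance at most $\nu$. Hence, uniformly over such combinations,

$$
\mathrm E\big(Y_u(w)^2/\|r_u\|^2-2\nu\ln m\big)_+\le2\nu/m+o(1).
$$

By (6), $\Lambda^2/|\Omega|\le\nu(2\ln m+2)+o(1)$. Taking $\eta$ and $\tau$ small completes the proof. ∎

### A.4 Complete classifiers

*Proof of Corollary 4.4.* For part 1, apply Theorem 4.1 to each block. For hardness, apply Theorem 4.2 to the same formula once for each $p_l$. Add zero columns and zero windows so that the blocks can be composed. This changes no Lipschitz constant, and the gaps multiply.

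For part 2, homogeneity gives $\Delta_{\rm adv}(0;f)=1/\Gamma(h)$. Both theorems apply to $\Gamma$. ∎

### A.5 Values of the constant

*Proof of Proposition 5.1.* Write $G=\sum_jg_jy_j$ and $\Sigma=\sum_jy_jy_j^T$.

*ReLU and leaky ReLU.* Here $\sum_jp(y_j)^2\le\sum_jy_j^2$, with equality for positive $y_j$. Also $\mathrm Ep(G)^2=\frac{1+a^2}{2}\sum_jy_j^2$. ReLU is the case $a=0$.

*$L_s$ pooling with $s\le2$.* Let $\rho=(\Sigma_{aa}^{1/2})_{a\le m}$. The inequalities of Minkowski and Jensen give

$$
\sum_j\|y_j\|_s^2\le\|\rho\|_s^2\le\gamma_s^{-2}\,\mathrm E\|G\|_s^2.
$$

For the lower bound, take all sign vectors, scaled by $2^{-m/2}$. Then $\Sigma=I$ and $\sum_j\|y_j\|_s^2=m^{2/s}$. By the law of large numbers, $\mathrm E\|G\|_s^2=(1+o(1))\gamma_s^2m^{2/s}$.

*$L_s$ pooling with $s\ge2$.* We have $\sum_j\|y_j\|_s^2\le\operatorname{tr}\Sigma\le m^{1-2/s}\mathrm E\|G\|_s^2$. For the standard basis, the left side is $m$ and $\mathrm E\|G\|_s^2\le\gamma_s^2m^{2/s}$.

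*MAX pooling, lower bounds.* The standard basis and (6) give $C^2\ge m/(2\ln m+2)$. The maximum of four independent standard Gaussians has second moment $1+\sqrt3/\pi$ [Jones, 1948]. For $m=4$ this gives $C^2\ge4/(1+\sqrt3/\pi)>1.6^2$.

*ReLU and MAX pooling, the bound $\sqrt{m+1}$.* Let

$$
Q=\frac{m+1}{m}\Big(I-\frac{\mathbf 1\mathbf 1^T}{2m}\Big).
$$

This matrix is positive definite. Its inverse $\frac{m}{m+1}(I+\mathbf 1\mathbf 1^T/m)$ has unit diagonal, so $y_a^2\le y^TQy$ for every $a$. Thus $Q$ is a majorant.

Put $A=p(y)$, $B=p(-y)$ and $S=\sum_ay_a$. Summing $(A-y_a)(y_a+B)\ge0$ over $a$ gives

$$
\|y\|^2-\frac{S^2}{2m}\le mAB+(A-B)S-\frac{S^2}{2m}\le\frac m2(A^2+B^2).
$$

Therefore $\sum_jp(y_j)^2\le\mathrm E\,G^TQG\le(m+1)\,\mathrm Ep(G)^2$.

*MAX pooling, the asymptotic upper bound.* Changing the sign of a $y_j$ does not change the law of $G$. We may thus assume that $p(y_j)=\|y_j\|_\infty=y_j(a_j)$ for some coordinate $a_j$. Put $d_a=\sum_{j:a_j=a}y_j(a)^2$ and normalize so that $\sum_ad_a=m$. We must show that $\mathrm Ep(G)^2\ge(2-o(1))\ln m$, so assume $\mathrm Ep(G)^2\le2\ln m$.

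Let $v_a=(y_j(a))_j$, so that $G_a=\langle v_a,g\rangle$. Since $|p(G)|\ge(G_a)_+$, we have $d_a\le\|v_a\|^2\le4\ln m$. Fix $\eta\in(0,1/4)$. The set $I=\{a:d_a\ge(1-\eta)^2\}$ then has at least $\eta m/(4\ln m)$ elements.

For $a\in I$, let $e_a$ be the restriction of $v_a$ to $\{j:a_j=a\}$, normalized to unit length. These vectors are orthonormal, and $\langle v_a,e_a\rangle\ge1-\eta$. Join distinct $a,b\in I$ if $|\langle v_a,e_b\rangle|>\eta$ or $|\langle v_b,e_a\rangle|>\eta$. By Bessel's inequality, this graph has average degree at most $8\eta^{-2}\ln m$. By Turán's theorem, it has an independent set $J$ of size $m^{1-o(1)}$.

For distinct $a,b\in J$, projecting onto $e_a$ and $e_b$ gives $\mathrm E(G_a-G_b)^2\ge2(1-2\eta)^2$. The Sudakov–Fernique inequality states that, among centered Gaussian vectors, larger mean square increments give a larger expected maximum. Comparing with independent variables yields

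$$
\mathrm Ep(G)\ge(1-2\eta-o(1))\sqrt{2\ln m}.
$$

Since $\eta$ is arbitrary, the claim follows. ∎

*Proof of Proposition 5.2.* If $p(y)^2=y^TQy$, then the numerator and the denominator in (1) both equal $\operatorname{tr}(Q\Sigma)$.

Conversely, suppose $C=1$. Fix $y$ and $z$, and put $y_\theta=y\cos\theta+z\sin\theta$ and $\Sigma=yy^T+zz^T$. The outer products of $y_\theta$ and $y_{\theta+\pi/2}$ sum to $\Sigma$, so

$$
p(y_\theta)^2+p(y_{\theta+\pi/2})^2\le\psi(\Sigma).
$$

By polar integration, the average of the left side over $\theta$ equals $\psi(\Sigma)$. By continuity, equality holds for every $\theta$. Comparing $\theta=0$ with $\theta=-\pi/4$ gives

$$
p(y+z)^2+p(y-z)^2=2p(y)^2+2p(z)^2.
$$

By the Jordan–von Neumann theorem, a continuous solution of this identity is a quadratic form. ∎

## B Auxiliary results

**Lemma B.1.** *For every $\eta>0$ there is a finite set $\mathcal Q$ of rational majorants such that $\min_{Q\in\mathcal Q}\operatorname{tr}(Q\Sigma)\le(C^2+\eta)\psi(\Sigma)$ for all $\Sigma\succeq0$.*

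*Proof.* Define

$$
\varphi(\Sigma)=\sup\Big\{\sum_jp(y_j)^2:\ \sum_jy_jy_j^T=\Sigma\Big\}.
$$

This function is superadditive and positively homogeneous, hence concave. By (1), $0\le\varphi\le C^2\psi$.

At a positive definite $\Sigma_0$ it has a supergradient $Q$. Testing the supergradient inequality at $0$ and $2\Sigma_0$ gives $\varphi(\Sigma_0)=\operatorname{tr}(Q\Sigma_0)$. Hence $\varphi(\Sigma)\le\operatorname{tr}(Q\Sigma)$ for all $\Sigma\succeq0$. Taking $\Sigma=yy^T$ shows that $Q$ is a majorant.

Given $\Sigma\succeq0$ of trace 1, apply this to $\Sigma_0=\Sigma+tI$ with small $t>0$. By (3) and the continuity of $\psi$, we obtain a majorant with $\operatorname{tr}(Q\Sigma)<(C^2+\eta)\psi(\Sigma)$. Increase $Q$ slightly in the semidefinite order to make it rational. The strict inequality persists in a neighborhood of $\Sigma$. Compactness of the trace-one matrices and homogeneity finish the proof. ∎

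The next lemma uses the PCP theorem [Arora and Safra, 1998, Arora et al., 1998] in the following form. There are a constant $\delta\in(0,1)$ and a polynomial-time map from 3-SAT formulas to formulas with three distinct variables per clause. Satisfiable formulas remain satisfiable. For the image of an unsatisfiable formula, every assignment violates at least a fraction $\delta$ of the clauses. The tensor power in the proof plays the role that smoothness [Khot, 2002] plays in earlier reductions.

**Lemma B.2.** *For every $\tau>0$ there are an integer $n$ and a polynomial-time map from 3-SAT formulas to rational orthogonal projections $P$ on $(\mathbb R^n)^K$, where $K$ depends on the formula, such that:*

1. *if the formula is satisfiable, the range of $P$ contains a vector $r$ for which every $r_u\in\mathbb R^n$ is a standard basis vector;*
2. *otherwise, every $r$ in the range satisfies $\sum_u\|r_u\|_\infty^2\le\tau^3\|r\|^2$.*

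*Proof.* Apply the PCP theorem and let $\mathcal U$ be the resulting set of clauses. Label the seven satisfying assignments of each clause by $[7]=\{1,\dots,7\}$. Let $V_0$ be the space of functions $f:\mathcal U\times[7]\to\mathbb R$ for which there are numbers $s$ and $t_x$, one $t_x$ for each variable, with

$$
\sum_af(u,a)=s,\qquad \sum_{a\text{ makes }x\text{ true}}f(u,a)=t_x
$$

for every clause $u$ and every variable $x$ of $u$.

Fix an integer $T\ge324/(\delta\tau^3)$ and let $P$ project onto $V_0^{\otimes T}$. The vectors $r_u$ are now indexed by $u\in\mathcal U^T$ and have coordinates in $[7]^T$, so $n=7^T$. A satisfying assignment gives an $f\in V_0$ for which every $f(u,\cdot)$ is a standard basis vector. Its tensor power proves part 1.

Suppose that the formula is unsatisfiable. For $v\in\mathbb R^7$, let $\mathrm{sm}(v)$ be the second largest of the numbers $|v_a|$. We first claim that every $f\in V_0$ satisfies

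$$
s^2\le\frac{144}{\delta}\ \operatorname*{avg}_{u\in\mathcal U}\ \mathrm{sm}\big(f(u,\cdot)\big)^2. \tag{7}
$$

We may assume $s=1$. Set a variable $x$ to true exactly when $t_x\ge1/2$. Suppose $\mathrm{sm}(f(u,\cdot))<1/12$, and let $a$ index an entry of largest absolute value. The absolute values of the other six entries sum to less than $1/2$. For a variable $x$ of $u$, it follows that $|t_x|<1/2$ if $a$ makes $x$ false, and $|1-t_x|<1/2$ if $a$ makes $x$ true. Our assignment therefore agrees with $a$ and satisfies $u$. At least a fraction $\delta$ of the clauses are violated, which proves (7).

Now let $r\in V_0^{\otimes T}$. An *$i$-line* is a set of seven points of $[7]^T$ that agree outside coordinate $i$. For $u\in\mathcal U^T$, define

$$
S_i(u)=\max_{i\text{-lines }\lambda}\Big|\sum_{a\in\lambda}r_u(a)\Big|,\qquad D_i(u)=\max_{i\text{-lines }\lambda}\mathrm{sm}(r_u|_\lambda).
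$$

We need three facts.

(a) $\|r_u\|_\infty\le S_i(u)+6D_i(u)$. To see this, consider the $i$-line through an entry of largest absolute value.

(b) $\sum_uS_i(u)^2\le(144/\delta)\sum_uD_i(u)^2$. Indeed, fixing all coordinates of $u$ and $a$ except the $i$th ones leaves a function in $V_0$. Hence the line sums do not depend on $u_i$, and we may apply (7) to a line that attains $S_i$.

(c) $\sum_iD_i(u)^2\le\|r_u\|^2$. For each $i$, choose two points that differ only in coordinate $i$ and at both of which $|r_u|\ge D_i(u)$. Regard these $T$ pairs as edges. They form a forest, because a cycle that changes a coordinate must change it at least twice. Root each tree and assign to each edge its endpoint farther from the root. This gives $T$ distinct points, the $i$th of which has $|r_u|\ge D_i(u)$.

By (a), (b) and the triangle inequality, for each $i$,

$$
\sum_u\|r_u\|_\infty^2\le\Big(\frac{12}{\sqrt\delta}+6\Big)^2\sum_uD_i(u)^2\le\frac{324}{\delta}\sum_uD_i(u)^2.
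$$

Averaging over $i$ and applying (c) proves part 2. ∎

The following inequality expresses the non-negativity of the second intrinsic volume in a formula of Tsirelson [1985]. We include a direct proof.

**Lemma B.3.** *Every sublinear $F:\mathbb R^k\to\mathbb R$ satisfies $\mathrm E\|\nabla F(g)\|^2\le\mathrm EF(g)^2$.*

*Proof.* Gaussian integration by parts gives $\mathrm E\,F(g)\langle z,g\rangle=\mathrm E\langle\nabla F(g),z\rangle$. Subtracting a linear function from $F$ therefore does not change the difference between the two sides. After subtracting a subgradient at 0, we may assume $F\ge0$.

Let $F_t$ be the convolution of $F$ with a Gaussian kernel of variance $t$. It is smooth, convex and non-negative, so

$$
\mathrm E\,F_t(g)\langle\nabla F_t(g),g\rangle=\mathrm E\|\nabla F_t(g)\|^2+\mathrm E\,F_t(g)\Delta F_t(g)\ge\mathrm E\|\nabla F_t(g)\|^2.
$$

Let $t\to0$. The gradients are uniformly bounded and converge almost everywhere. Euler's identity $\langle\nabla F(g),g\rangle=F(g)$ completes the proof. ∎

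For the last lemma, fix $\eta\in(0,1)$ and an integer $\ell\ge2$. Let $\zeta$ take the value $2^l/\ell$ with probability $4^{-l}$ for each $l=\ell+1,\dots,\ell+\ell^2$, and the value 0 otherwise. Define

$$
\xi=\zeta-\mathrm E\zeta+\frac\eta\ell\sum_{i=1}^{\ell^2}\epsilon_i,
$$

where the $\epsilon_i$ are uniform signs, independent of each other and of $\zeta$. Then $\mathrm E\zeta^2=1$, $\mathrm E\zeta\le1/\ell$ and $\mathrm P(\zeta\ne0)\le4^{-\ell}$. Summing geometric series gives, for every $t>0$,

$$
\mathrm E[\zeta\,\mathbf 1_{\zeta>t}]\le\frac{2}{t\ell^2},\qquad \mathrm E[\zeta^3\,\mathbf 1_{\zeta\le t}]\le\frac{2t}{\ell^2}. \tag{8}
$$

Write $M_\ell=2^{\ell+\ell^2}/\ell$ for the largest value of $\zeta$, so that $|\xi|\le2M_\ell$. Let $F,L_F,\sigma,\psi_0$ and $Z$ be as in Appendix A.2.

**Lemma B.4.**

1. *Independent copies $\xi_1,\dots,\xi_k$ of $\xi$ satisfy*
$$
\big(\mathrm EF(\xi_1,\dots,\xi_k)^2\big)^{1/2}\ge(1-4^{-\ell})^{k/2}\sqrt\sigma-L_F\sqrt k\,(\eta+1/\ell).
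$$
2. *For fixed $F$ and $\eta$, the following holds for all sufficiently large $\ell$. For every $n$ and all $x,r\in\mathbb R^n$ with $\|r\|_\infty\le\|r\|/(\ell M_\ell)$,*
$$
\mathrm E\,F'\big(Z(x);Z(r)\big)^2\le(1+2\eta^2)\,\psi_0\,\|r\|^2.
$$

*Proof.* For part 1, consider the disjoint events on which exactly one $\zeta_j$ is non-zero. They give $\mathrm EF(\zeta_1,\dots,\zeta_k)^2\ge(1-4^{-\ell})^k\sigma$. Since $\mathrm E(\xi-\zeta)^2\le\eta^2+\ell^{-2}$, the claim follows from the triangle inequality in $L^2$.

Suppose that part 2 fails along a sequence $\ell\to\infty$, for vectors $x$ and $r$ depending on $\ell$. Normalize $\|r\|=1$. If $x=0$, replace it by $r$, which is harmless because $F'(0;v)=F(v)=F'(v;v)$. The derivative is unchanged by positive rescaling of the base point, so we may also assume $\|x\|=1$.

*Step 1: a Gaussian limit.* Consider one coordinate, $R=\sum_ar_a\xi_a$ and $Y=\sum_ax_a\xi_a$. Put $\tilde\zeta_a=\zeta_a\mathbf 1\{|x_a|\zeta_a\le1\}$. Obtain $\tilde Y$ from $Y$ by replacing each $\zeta_a-\mathrm E\zeta_a$ with $\tilde\zeta_a-\mathrm E\tilde\zeta_a$. By (8),

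$$
\mathrm E|Y-\tilde Y|\le\frac{4}{\ell^2}\sum_ax_a^2=\frac4{\ell^2}.
$$

The pair $(R,\tilde Y)$ is a sum of independent centered vectors, one for each $\zeta_a$ and one for each sign. The sums of the third absolute moments of their coordinates tend to zero:

- the $\zeta_a$ contribute at most $M_\ell\|r\|_\infty\le1/\ell$ in the first coordinate;
- by (8), they contribute at most $16/\ell^2$ in the second;
- the signs contribute at most $2/\ell$ in total.

Moreover, $\operatorname{Var}R\to1+\eta^2$ and $\eta^2\le\operatorname{Var}\tilde Y\le1+\eta^2$. Pass to a subsequence along which the covariance matrices converge. By Lyapunov's central limit theorem, $(R,Y)$ converges in law to a centered Gaussian pair. Its first variance is $1+\eta^2$ and its second is positive.

The $k$ coordinates are independent and identically distributed. Hence, for some $\nu>0$ and $\rho\in[-1,1]$,

$$
\big(Z(x),Z(r)\big)\ \Longrightarrow\ \Big(\nu g,\ \sqrt{1+\eta^2}\,\big(\rho g+\sqrt{1-\rho^2}\,g'\big)\Big), \tag{9}
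$$

where $g$ and $g'$ are independent standard Gaussian vectors in $\mathbb R^k$. The fourth moments of $R$ stay bounded, because

$$
\mathrm ER^4\le3(\operatorname{Var}R)^2+4M_\ell^2\|r\|_\infty^2\operatorname{Var}R.
$$

*Step 2: passing to the limit.* Define $H(v,w)=\max_{z\in\partial F(v)}\langle z,w\rangle^2$. Then

$$
F'(v;w)^2\le H(v,w)\le L_F^2\|w\|^2.
$$

The subdifferential is bounded and has a closed graph, so $H$ is upper semicontinuous. The fourth moment bound makes $H(Z(x),Z(r))$ uniformly integrable. By the portmanteau theorem, $\limsup\mathrm EH(Z(x),Z(r))$ is at most the expectation of $H$ under the limit law in (9).

Almost surely $F$ is differentiable at $\nu g$, with gradient $\nabla F(g)$. By Euler's identity and Lemma B.3, that expectation equals

$$
(1+\eta^2)\Big(\rho^2\,\mathrm EF(g)^2+(1-\rho^2)\,\mathrm E\|\nabla F(g)\|^2\Big)\le(1+\eta^2)\psi_0.
$$

Since $\psi_0>0$, this contradicts the assumed failure of part 2. ∎
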